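# Verification of State-Bounded Data-Centric Dynamic Systems with Deterministic Services

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-centric dynamic system (DCDS) evolves a relational database through actions that call external services. Verification is known to be decidable when services are deterministic and each run sees boundedly many values, and when services are nondeterministic and each state holds boundedly many values. We ask what happens when a state-bounded system also calls deterministic services. Its database stays small, but the set of answers to which the services are committed grows without bound.

For many-sorted, state-bounded DCDSs we classify the signatures of deterministic services that admit verification. The first-order μ-calculus is decidable exactly for *simple* signatures. Its box-only fragment is decidable exactly for *forest* signatures. The box-only fragment with quantification over the active domain is decidable exactly for *acyclic* signatures. The main technical result is that, over a forest signature, a bounded cache can replace the entire history of answers in every parity game in which the opponent answers the calls. With the forest signature and the state bound in the input, box-only verification is TOWER-complete.

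## 1. Introduction

Data-centric dynamic systems (DCDSs) describe a process together with the data it manipulates. A relational database holds the data, actions rewrite it, and external services supply values from an infinite domain. Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali [1] gave two semantics for services, each with its own decidability condition. *Deterministic* services always repeat their earlier answers, and the condition is that runs contain boundedly many values. *Nondeterministic* services answer afresh, and the condition is only that states contain boundedly many values.

Processes commonly need both kinds. The travel reimbursement example of [1] takes nondeterministic input from employees and checks it with a deterministic service. The method proposed there for such mixtures stores every deterministic answer in the database. This destroys state-boundedness as soon as a deterministic service is applied to an unbounded stream of inputs. We therefore ask:

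> Which deterministic services can a state-bounded system call without losing decidability, and how much of their past must a verifier remember?

We give values sorts, and call a deterministic service a *lookup* if it returns a value of an infinite sort and a *test* if it has finitely many possible results. The signature of the deterministic services is

- **acyclic** if lookups create no cycle among sorts;
- a **forest** if, in addition, all deterministic services are unary and each sort is the argument of at most one lookup;
- **simple** if there are no lookups, all tests are unary, and each sort has at most one test.

Nondeterministic services are unrestricted throughout.

We consider the logics of [1]: the first-order μ-calculus μL, its fragment μL_A with quantification over the active domain, and the persistence-preserving fragment μL_P. A prefix □ denotes the formulae whose only modality is the box. For each fixed signature, we prove the following about verification of state-bounded DCDSs.

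1. For □μL_A and □μL_P, it is decidable if and only if the signature is acyclic.
2. For □μL, it is decidable if and only if the signature is a forest.
3. For μL, μL_A, μL_P and propositional CTL, it is decidable if and only if the signature is simple.

The second result is the central one. A formula of □μL can quantify existentially over values that left the database long ago, and can exploit what the services said about them. We show that boundedly many well-chosen answers always suffice for this purpose, whatever the nesting of fixpoints. The third result shows that branching time can observe which calls have been made: two Boolean tests on the same sort already make CTL undecidable.

Section 2 defines the model. Section 3 introduces the logics and a game formulation. Sections 4, 5 and 6 treat the three classes of signatures. Section 7 discusses consequences, Section 8 reviews related work, and Section 9 concludes. The proofs are in the appendix.

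## 2. Data-Centric Dynamic Systems with Mixed Services

We use the model of [1], with sorts added and both kinds of services present.

### 2.1 Data Layer

There are finitely many sorts s, with disjoint domains D_s. A *data sort* has a countably infinite domain. A *finite sort* consists of at least two constants. The data layer comprises a sorted relational schema, equality constraints, and an initial instance I₀. The *active domain* adom(I) of an instance I is the set of values occurring in it. These values are called *live*.

### 2.2 Process Layer

The process layer comprises services, actions and condition-action rules.

An action α is a finite set of effects q ⇝ E. Here q is a union of conjunctive queries with a first-order filter. The set E consists of facts whose terms are constants, parameters of α, answer variables of q, or service calls on such terms. A rule Q ↦ α allows α to run with the live parameter values σ that satisfy the first-order query Q. We write do(I, ασ) for the set of facts obtained by instantiating every effect with every answer to its query in I.

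Each service is declared deterministic or nondeterministic. The *signature* Σ consists of the deterministic services f : s₁ × … × sₙ → s, where n ≥ 1 and the sᵢ are data sorts. Such an f is a *lookup* if s is a data sort, and a *test* otherwise. The *sort graph* has an edge from each argument sort of a lookup to its result sort. We call Σ acyclic if this graph is acyclic. Forest and simple signatures are defined as in Section 1.

### 2.3 Semantics via Transition System

A *call map* M is a finite set of *entries* f(ā) = c, with f ∈ Σ and at most one entry per call. A state is a pair ⟨I, M⟩, and the initial state is ⟨I₀, ∅⟩.

A transition selects a legal ασ and replaces each distinct call in do(I, ασ) by a value:

- a nondeterministic call returns any value of its sort;
- a deterministic call recorded in M returns the recorded value;
- any other deterministic call returns any value of its sort, and the entry is added to M.

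The resulting instance becomes the new database, provided it satisfies the constraints. A DCDS is *state-bounded by b* if |adom(I)| ≤ b in every reachable state. No bound is placed on M.

**Example 2.1.** Take a lookup dept : Emp → Dept, a test funded : Dept → {yes, no}, and a nondeterministic input emp(). A process cycles through four actions:

Idle ⇝ Req(emp()), Req(e) ⇝ Charge(dept(e)), Charge(d) ⇝ Verdict(funded(d)), Verdict(v) ⇝ Idle.

The database always holds one fact, while the call map is unbounded. The signature is a forest and is not simple.

## 3. Verification

### 3.1 Logics

In negation normal form, μL is given by

Φ ::= Q | Φ∧Φ | Φ∨Φ | ∃x.Φ | ∀x.Φ | ⟨−⟩Φ | [−]Φ | Z | μZ.Φ | νZ.Φ.

Here Q is a first-order query over the current database, and x ranges over the whole domain of its sort. In μL_A, quantifiers range over the currently live values. In μL_P, modalities additionally check that the values of the free variables remain live. We write □μL, □μL_A and □μL_P for the formulae without ⟨−⟩. Both quantifiers and both fixpoints remain available in these fragments.

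*Verification* asks whether a closed formula holds in the initial state of a DCDS that is promised to be state-bounded.

**Example 3.1.** In Example 2.1, the □μL formula

∃x. [−]( Req(x) → [−][−] Verdict(yes) )

says that some employee is certain to be reimbursed. It is false initially and true in every idle state reached after a positive verdict. All these states have the same database, so no abstraction that looks only at the database is faithful.

### 3.2 Service Games

A *program* has finitely many locations and k sorted registers with given initial values. Each location carries one of five instructions:

- a *choice* among successor locations;
- a *pick*, which puts any value of a data sort into a register;
- a copy from one register to another;
- a branch on the equality of two registers;
- a *call* r := f(r₁, …, rₙ) with f ∈ Σ, evaluated as in Section 2.3.

A *position* (ℓ, v, M) consists of a location, a register valuation and a call map. The call map is initially empty.

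A *service game* assigns a priority to each location of a program, and assigns each choice, pick and call to one of two players, Eve and Adam. The owner of an unrecorded call selects its result. Copies and equality branches count as Adam's. Eve wins a play if the largest priority seen infinitely often is even. A game is *one-sided* if Adam owns all calls, and *strictly one-sided* if he also owns all picks.

**Lemma 3.1.**

(a) From a DCDS S, a number b and a closed Φ ∈ μL, one can compute in elementary time a game over the same signature such that, if S is state-bounded by b, Eve wins exactly when S satisfies Φ. The game is one-sided for Φ ∈ □μL and strictly one-sided for Φ ∈ □μL_A.

(b) Every program can be written as a state-bounded DCDS over the same signature. For a one-sided game, one can compute a □μL formula that holds in this DCDS exactly when Eve wins.

A *simulation* is a relation ≼ between positions with the same location that satisfies the following whenever p ≼ p′. At Eve's locations, each move from p is matched by a move from p′. At Adam's locations, each move from p′ is matched by a move from p. In both cases the resulting positions are again related. If p ≼ p′ and Eve wins from p, then she wins from p′.

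The *cache game* G[K] is played like G, except that after each move Eve deletes entries from the call map, leaving at most K. Up to permutations of data values, it is a finite, computable parity game.

**Lemma 3.2.** Let G be one-sided and let ≼ be a simulation. Suppose every position (ℓ, v, M) admits M₀ ⊆ M with |M₀| ≤ K and (ℓ, v, M) ≼ (ℓ, v, M₀). Then G and G[K] have the same winner from every position with at most K entries.

## 4. Acyclic Signatures

A cycle of lookups provides a successor function, and a classical argument on program schemes [15] applies.

**Theorem 4.1.** If Σ is not acyclic, verification of propositional safety properties on state-bounded DCDSs over Σ is undecidable, even without nondeterministic services.

Without cycles, only boundedly many values can be reached from the registers through recorded calls. If Eve cannot pick values, Adam can avoid all other entries by using fresh values.

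**Theorem 4.2.** Verification of □μL_A on state-bounded DCDSs with acyclic signatures is decidable. A state bound need not be supplied, since one can be computed.

The same locality allows one alternation of modalities.

**Theorem 4.3.** For these systems, verification is also decidable for closed formulae AG Ψ, where Ψ is built by Boolean connectives and live quantifiers from □μL_A formulae without free fixpoint variables.

This covers soundness properties AG EF goal. It also covers the example of [1] stating that every student can still graduate.

## 5. Forest Signatures

### 5.1 Undecidability

With unrestricted existential quantifiers, Eve can return to any old value. She can then force Adam to reveal a complete interpretation of the services, and check it.

**Theorem 5.1.** If Σ is not a forest, verification of □μL on state-bounded DCDSs over Σ is undecidable.

### 5.2 Bounded Caches

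Over a forest signature, a call map is a coloured forest of bounded height. Lookups give parents and tests give colours. Eve may need any old node, but she needs only boundedly many at a time.

**Theorem 5.2.** For every forest signature Σ and every k there is a computable K such that every one-sided game G over Σ with k registers has the same winner as G[K]. The number K is bounded by a tower of exponentials in k + |Σ|, of height linear in the number of data sorts.

Keeping k + 1 representatives of each kind of node does not suffice as an argument. A call changes the kind of a node for good, so representatives get used up. An unattached node can also acquire a parent at any time.

The proof uses two facts. First, a node about which more is known can stand in for one about which less is known. Second, by the time many representatives of one kind have been used up, some more informative kind has become plentiful. We choose thresholds that make this replacement permanent. The result is a simulation, so the parity condition plays no part in the argument.

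**Theorem 5.3.** Verification of □μL on state-bounded DCDSs with forest signatures is decidable.

### 5.3 Complexity

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [16].

**Theorem 5.4.** The problem of Theorem 5.3 is TOWER-complete when the forest signature and a state bound are part of the input.

In particular, K in Theorem 5.2 cannot be elementary in k + |Σ|, since that would give an elementary algorithm.

## 6. Simple Signatures

A call returns c on *all* branches exactly when that answer is already recorded. With both modalities, a formula can therefore test for the presence and for the absence of entries. Values about which only some questions have been asked then serve as counters.

**Theorem 6.1.** If Σ is not simple, verification of propositional CTL on state-bounded DCDSs over Σ is undecidable. This holds already for formulae E[φ U halt] in which φ uses only next-step modalities.

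Over a simple signature, a value never changes its colour once it has one, and counting up to a threshold suffices.

**Theorem 6.2.** Verification of μL on state-bounded DCDSs with simple signatures is decidable.

## 7. Discussion

**Controller synthesis.** Add a modality ⟨!⟩Φ with the following meaning: there are a legal action instance and results for its nondeterministic calls such that all possible answers to its deterministic calls lead to a legal state satisfying Φ. In the game of Lemma 3.1, Eve chooses the action and the inputs, Adam answers the calls, and Eve loses if a constraint is violated. The game stays one-sided, so Theorem 5.3 extends to □μL with ⟨!⟩. By positional determinacy of G[K], a winning controller needs only its finite control, its registers and K cached answers.

**Actual implementations.** Fixing a total function for each deterministic service only removes transitions. Hence a true □μL formula stays true under every implementation. The converse can fail, and we do not study validity over all implementations.

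**Weak acyclicity.** The dependency graph of [1] cannot replace the sort graph in mixed systems. In the proof of Theorem 4.1, store each lookup result in a register that is only ever compared. Then pick a value, and continue with it if it equals the result. No deterministic answer now flows into a call, so the system is weakly acyclic and state-bounded. Safety remains undecidable.

## 8. Related Work

**Bounded states.** Finite abstractions of state-bounded systems were obtained in [1, 4]. Calvanese, De Giacomo, Montali and Patrizi [8] extended them to all of μL. They also showed that the bisimulations for μL, μL_A and μL_P coincide on *generic* systems, in which states with isomorphic databases behave alike. The undecidability claim for μL_A in the preprint version of [1] concerns linear-time formulae, which by [8] μL does not capture. Theorem 6.2 with the empty signature recovers the decidability result of [8] for DCDSs. Deterministic services break genericity (Example 3.1), and □μL and □μL_A then have different decidability boundaries.

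**Arrays and read-only databases.** Lazić, Newcomb and Roscoe [14] decide the propositional μ-calculus for data-independent programs with writable arrays from one sort to another. They replace forgotten indices by fresh ones, and Theorem 4.2 adapts that idea. In their semantics, a cell is filled as soon as its index is input. Theorem 6.1 shows that filling it only when it is read, as DCDSs do, changes the answer.

Acyclic foreign keys are used in linear-time verification of artifact systems [10]. The sort graph and its tree-shaped case appear in [9], where they make backward search for safety properties terminate. Our use of them concerns lazily revealed functions and arbitrary fixpoints, and comes with matching undecidability results.

**Histories and games.** Eberhart and Klin [11], and Bandukara and Tzevelekos [3], decide μ-calculi over systems that remember the set of values seen so far. Theorem 6.2 is in the same spirit. Bérard et al. [5] encode counters by processes whose status only increases, as we do in Theorem 6.1. Krogmeier et al. [13] synthesize programs with uninterpreted functions by restricting the programs rather than the signature.

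One-sided forest games are monotone for a well-quasi-order, but monotonicity alone does not make games decidable [2]. The infinite counts in our types resemble those of Karp and Miller [12]. Our TOWER lower bound uses Stockmeyer's nested counters [17]. To our knowledge, the bounded cache theorem and the classification are new.

## 9. Conclusions

Table 1 summarizes the results.

| Logic | simple | forest, not simple | acyclic, not forest | cyclic |
|---|---|---|---|---|
| safety, □μL_P, □μL_A | D | D | D | U |
| □μL | D | D | U | U |
| CTL, μL_P, μL_A, μL | D | U | U | U |

*Table 1. Verification of state-bounded DCDSs, by signature of the deterministic services (D: decidable, U: undecidable). Each entry holds for every signature in its column.*

In each decidable case, a bounded summary of the call map suffices. We have not determined the exact complexity for individual signatures.

## Appendix A. Verification

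Constants are kept in registers that are never overwritten, and we assume at least one constant per sort. A program stops by entering a location with a self-loop.

**Proof of Lemma 3.1.** (a) Rename bound variables apart and read quantifiers as infinite disjunctions and conjunctions. In the standard evaluation game [7], Eve resolves ∨, ∃ and ⟨−⟩, and Adam resolves ∧, ∀ and [−]. Priorities come from the nesting of fixpoints. Eve wins exactly when the formula holds.

We implement this game with registers for the constants, the variables of Φ, the at most b live values, and the results of the calls of one step. The location stores the current subformula and the database, as a set of facts over register names. The truth of a query is determined by this information and the equalities among registers. The same holds for the legal actions and for do(I, ασ).

An unrestricted quantifier over a data sort is a pick. A live quantifier, or one over a finite sort, is a choice. At a modality, its owner chooses ασ, supplies the nondeterministic results, and answers the deterministic calls. The owner loses if there is no legal action or a constraint is violated. If a legal database has more than b values, Adam wins.

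The construction is elementary. Without ⟨−⟩, Eve answers no calls. If all quantifiers are live as well, she makes no picks.

(b) Use a nullary relation at_ℓ for each location and a unary relation R_r for each register. Each control edge becomes an action, guarded by at_ℓ and by the outcome of the equality branch, if there is one. The action sets the next location, writes the changed register and copies the others. Picks use nullary nondeterministic services. Transitions correspond exactly to moves, and the system is state-bounded by k.

For a one-sided game, Eve can force the next position into Z from location ℓ exactly when c_ℓ(Z) holds, where c_ℓ(Z) is

- [−]Z at Adam's locations;
- the disjunction of [−](at_ℓ′ → Z) over the successors ℓ′, at Eve's choices;
- ∃x.[−](R_r(x) → Z) at Eve's picks into r.

With priorities pr(ℓ) ∈ {0, …, m}, her winning region is defined by the usual formula [7]

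η_m Z_m … η₀ Z₀. ⋁_ℓ ( at_ℓ ∧ c_ℓ(Z_{pr(ℓ)}) ),

where ηᵢ is ν for even i and μ for odd i. This formula is in □μL. ∎

**Proof of Lemma 3.2.** In a one-sided game, inclusion of call maps is a simulation, because an answer consistent with a larger map is consistent with a smaller one. So if Eve wins G[K], she wins G by maintaining a play of G[K] whose cache is contained in the actual map.

Conversely, the reflexive transitive closure ≼* of ≼ is a simulation. Playing G[K], Eve maintains a play of G that follows her winning strategy and whose position is ≼*-below the actual one. After each matched move, she shrinks the actual map to the M₀ given by the hypothesis. This preserves ≼*. The two plays visit the same locations, so she wins. ∎

## Appendix B. Acyclic Signatures

**Proof of Theorem 4.1.** Take a simple cycle of the sort graph through a sort s. Its lookups are distinct, since their result sorts are. Fix their other arguments to constants and compose them into an operation F : D_s → D_s. Let o be a constant of sort s.

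We simulate a two-counter machine. A counter with value n is a register holding Fⁿ(o). The invariant is that o, F(o), …, Fⁿ(o) are distinct and that the calls between them are recorded.

- A zero test compares the register with o.
- A decrement walks from o to the predecessor of the register.
- An increment computes y = F(r), walks from o to r, and stops without halting if it meets y. Otherwise it sets r := y.

Every run that reaches the halting location is faithful. Conversely, the lookups can be interpreted so that F is injective and misses o, and the simulation then never stops prematurely. So the safety property "never halt" fails exactly when the machine halts. ∎

Call a set X of values *M-closed* if it contains all values of finite sorts and the result of every entry of M whose arguments lie in X. Write M|X for the set of these entries. If Σ is acyclic, there are finitely many terms over any finite set of variables. The least M-closed superset of a set of n values therefore has size computably bounded in n and Σ.

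**Proof of Theorem 4.2.** Consider a strictly one-sided game. Put (ℓ, v, M) ≼ (ℓ, v′, N) if there are a finite M-closed set X containing the values of v, and a sort-preserving injection h on X, such that:

- h is the identity on finite sorts and v′ = h∘v;
- h maps the entries of M|X to entries of N.

Choices, copies and equality branches are matched identically. Suppose a pick or a call produces y on the right. If y is in the range of h, match it by h⁻¹(y). Otherwise match it by a value that is outside X and does not occur in M, and extend h by sending this value to y.

This is legal. If the left call is recorded, its entry lies in M|X, so y is the image of its result. The enlarged X is closed under the new left map, and any new left entry is mapped to a right entry. Hence ≼ is a simulation.

Let X be the least M-closed set containing the values of v. The identity shows (ℓ, v, M) ≼ (ℓ, v, M|X), and the size of M|X is computably bounded. By Lemma 3.2, strictly one-sided games are decidable. Lemma 3.1(a) then decides □μL_A, given b.

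To find b, solve the game for νZ.[−]Z with b = 1, 2, …. Eve wins it exactly when S is state-bounded by b. ∎

**Proof of Theorem 4.3.** The *core* of a state ⟨I, M⟩ is M|X₀, where X₀ is the least M-closed set containing the live values and the constants.

At a reachable state, the truth of a □μL_A formula with live arguments is decided by a game position whose registers hold only live values and constants. Replacing M by the core preserves the winner, by the simulation above in one direction and by inclusion in the other. By Lemma 3.2, the truth of Ψ is thus computable from the isomorphism type of I together with its core.

Let m bound |X₀|. Consider a game in which Adam makes all moves. He first picks m values of each data sort into extra registers. These values and the finite sorts form a set X. He then runs the system, and the location records every entry whose arguments lie in X. He loses if such an entry has its result outside X, or if he runs forever. He wins by stopping in a state where X contains the live values and the constants, and where Ψ is false according to the record.

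When he stops, X is closed and the record equals M|X, so the record determines the core. Hence if he wins, AG Ψ fails. Conversely, given a run to a state that violates Ψ, he wins by picking the set X₀ of that state. The game is strictly one-sided, hence decidable. ∎

## Appendix C. Forest Signatures

### C.1 Undecidability

An *interpretation* J assigns a total function to each service of Σ. A *procedure* P(x̄) is a program with an accepting and a rejecting exit. It never overwrites its arguments x̄, and it writes its working registers before reading them. We say that P(ā) *holds in J* if some run that answers calls by J accepts. Every existential first-order formula over Σ can be written as a procedure. A *rule* is a statement ∀x̄ (P(x̄) → P′(x̄)), where P and P′ are procedures.

**Lemma C.1.** From a finite set of rules, one can compute in polynomial time a one-sided game that Adam wins exactly when some interpretation satisfies the rules.

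*Proof.* The game proceeds in rounds, and Adam answers all calls. In a round, Eve either makes a single call on arguments of her choice, or selects a rule, picks ā and runs P(ā). She may abandon the run at any step. If it accepts, Adam must run P′(ā), and the round ends when his run accepts. Eve wins if and only if some run of P′ rejects or never ends. This is a parity condition, with priority 0 inside P′ and at its rejecting exit, and priority 1 elsewhere.

If J satisfies the rules, Adam wins by answering according to J and following accepting runs.

Conversely, fix a winning strategy for Adam. Eve devotes one round to each possible call, and one to each triple of a rule, a tuple ā and a finite accepting run ρ of P(ā) under some interpretation. There are countably many of these. In the round for a triple, she follows ρ and abandons it if an answer differs.

Every round ends, so the union of the call maps is a total interpretation J. All answers given in the play agree with J. If P(ā) holds in J through a run ρ, then Eve completes ρ in its round, and Adam's reply witnesses P′(ā) in J. ∎

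**Proof of Theorem 5.1.** The cyclic case follows from Theorem 4.1. Otherwise, Σ contains a service f with at least two arguments, or two unary lookups f, g on the same sort. Define, respectively,

E(x, y) := f(x, y, c̄) = d  or  E(x, y) := ∃z (f(z) = x ∧ g(z) = y),

where c̄ and d are constants. Every nonempty relation between the sorts of x and y is defined by E in some interpretation. In the second case, map the sort of z onto the relation. We view E as a bipartite graph, taking two disjoint copies of the sort if x and y have the same one.

We reduce from the undecidable problem of tiling ℕ × ℕ [6]. A *label* is a triple (t, i, j) of a tile t and residues i, j modulo 4. For each label, reserve one constant on each side of the graph. A vertex *has* that label if it is adjacent to the reserved constant on the opposite side.

Let H(x, y) say that x and y are adjacent and have labels of the form (t, i, j) and (t′, i+1, j). Define V(x, y) likewise, with (t′, i, j+1). These are existential formulae. Take the following rules, instantiated for all assignments of variables to sides.

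1. Some vertex has a label.
2. For each labelled x there are y and z with H(x, y) and V(x, z).
3. H(x, y) ∧ V(x, z) ∧ V(y, w) → H(z, w).
4. If H(x, y), then no labels of x and y carry horizontally incompatible tiles. The same holds for V and vertical compatibility.

Given a tiling, place the bipartite grid on non-reserved vertices, and join each cell to the constant for its tile and coordinates. Add no other edges. Then H and V are the grid relations, and the rules hold.

Given a model, choose a labelled x₀,₀. Let x_{i+1,0} be an H-successor of x_{i,0}, and x_{i,j+1} a V-successor of x_{i,j}. Rule 3 gives H(x_{i,j}, x_{i+1,j}) by induction on j. By rule 4, choosing any label of each x_{i,j} yields a tiling. Lemmas C.1 and 3.1(b) complete the reduction. ∎

### C.2 Types

Let T be a finite poset, listed as τ₀, τ₁, … so that τᵢ > τⱼ implies i < j. For L ≥ 1, put θ(τⱼ) = L·2ʲ. Let Y be a possibly infinite set whose elements have types in T. A type τ is *L-abundant in Y* if, for some τ′ ≥ τ, at least θ(τ′) elements of Y have type ≥ τ′.

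**Lemma C.2.**

(a) Abundance passes to smaller types. It survives adding elements to Y and increasing their types.

(b) If τ is abundant, then some abundant τ′ ≥ τ is the exact type of at least L elements.

(c) Some Y₀ ⊆ Y with |Y₀| < L·2^|T| has the same abundant types as Y and contains all elements of non-abundant type.

*Proof.* Part (a) is immediate.

For (b), take a maximal τ′ = τⱼ ≥ τ such that at least θ(τ′) elements have type ≥ τ′. Each τᵢ > τ′ is the type of fewer than θ(τᵢ) elements. So at least θ(τⱼ) − ∑_{i<j} θ(τᵢ) = L elements have type exactly τ′.

For (c), select for each τ exactly θ(τ) elements of type ≥ τ, or all of them if there are fewer. ∎

Fix a forest signature, the number k of registers, and a call map M. All values of data sorts are *nodes*. The *parent* of a node is the recorded result of its lookup, and a node without one is a *root*. The *colour* of a node is the set of its recorded test results. A node is *blank* if it does not occur in M. Subtrees are finite, and distinct nodes of the same sort have disjoint subtrees. If a sort s has a lookup, we write s⁺ for its result sort.

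We define finite posets T_s and types tp_M(x) ∈ T_s by induction, starting from the sorts that are not results of lookups. Put B_s = (k+1)·2^|T_s|.

Let x have sort s, and let r be a sort with r⁺ = s. A type in T_r is *abundant at x* if it is (k+1)-abundant among the children of x of sort r. For each upward closed U ⊆ T_r, put

- n_U(x) = ∞, if U contains a type abundant at x;
- n_U(x) = the number of children of x with type in U, otherwise.

A finite n_U(x) is less than B_r, by Lemma C.2(c). The type tp_M(x) consists of the colour of x and all the numbers n_U(x). The poset T_s consists of all such tuples with entries in {0, …, B_r − 1, ∞}. It is ordered componentwise, with colours ordered by inclusion.

Three properties follow from the definition:

- The type of x depends only on the subtree of x.
- Types can only increase when M grows, by induction and Lemma C.2(a).
- n_U(x) ≥ 1 exactly when x has a child with type in U.

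Roots need a separate notion, because they may later acquire parents. Define, from the top sorts downwards,

L_s = k+1 if s has no lookup,  L_s = k + B_s·C_{s⁺} otherwise,  C_s = L_s·2^|T_s|.

A type in T_s is *common* if it is L_s-abundant among all nodes of sort s, whether they are roots or not. Common types remain common when M grows.

A node is *spare* if it is a root of common type, or if it has a parent at which its type is abundant. Given a set P of at most k nodes, a node is *free* if it is spare and its subtree avoids P. Among k + 1 spare nodes of the same sort, one is free.

**Lemma C.3.** If τ is common, then some node of type ≥ τ lies in the subtree of a free node.

*Proof.* We use induction from the top sorts downwards. Let τ ∈ T_s. By Lemma C.2(b), there are L_s nodes of some common type τ′ ≥ τ. If k + 1 of them are spare, we are done. This is always so when s has no lookup.

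Otherwise at least B_s·C_{s⁺} of them are not spare. Each of these has a parent at which τ′ is not abundant. By Lemma C.2(c), each such parent has fewer than B_s of them as children. So there are at least C_{s⁺} parents, and by Lemma C.2(c) one of them has a common type ρ.

By induction, some node y of type ≥ ρ lies in the subtree of a free node. For U = {σ : σ ≥ τ′}, the U-component of ρ is at least 1. Hence n_U(y) ≥ 1, and y has a child of type ≥ τ′. ∎

### C.3 Foldings

A *folding* of a call map M into a call map N is a sort-preserving injection h, defined on a finite set X of nodes, with the following properties.

- **(F1)** For x ∈ X, the colour of x in M is contained in the colour of h(x) in N.
- **(F2)** A node x ∈ X has a parent in M exactly when h(x) has one in N. In that case the parent of x is in X, and h maps it to the parent of h(x).
- **(F3)** If z ∉ X is a child of x ∈ X, then tp_M(z) is abundant at h(x) in N.
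- **(F4)** If z ∉ X is a root of M, then tp_M(z) is common in N.

By (F2), both X and h(X) are closed under parents. We will repeatedly use one consequence: adding to M an entry whose nodes all lie in X changes neither the subtree nor the parent of any node outside X.

**Lemma C.4.**

(a) A folding satisfies tp_M(x) ≤ tp_N(h(x)) for all x ∈ X.

(b) Suppose tp_M(z) ≤ tp_N(y). Then there is a sort-preserving injection g from part of the subtree of z into the subtree of y, with g(z) = y, that satisfies (F1) and (F3), and satisfies (F2) except possibly at z.

*Proof.* Both parts go by induction from the bottom sorts upwards.

(a) Colours are covered by (F1). Suppose n_U(h(x)) is finite. By (F3), every child of x with type in U lies in X. By induction, h maps these children injectively to children of h(x) of larger or equal type. So if a type in U were abundant at x, it would be abundant at h(x), which is excluded. Hence n_U(x) is finite and at most n_U(h(x)).

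(b) Let W be the set of children of z of a given sort whose types are not abundant at y. For W′ ⊆ W, let U be the upward closure of the types in W′. By Lemma C.2(a), U contains no type abundant at y. So |W′| ≤ n_U(z) ≤ n_U(y) < ∞. Here n_U(y) counts the children of y whose type is at least that of some member of W′.

Hall's theorem gives an injection from W into the children of y that does not decrease types. Apply the induction hypothesis to each matched pair. The children of z outside W satisfy (F3). ∎

The next two lemmas let a folding cover any node on either side. Both may enlarge M.

**Lemma C.5.** Given a folding h of M into N and a node y, there are M′ ⊇ M and a folding h′ ⊇ h of M′ into N whose range contains y. Only y and its ancestors are added to the range. The nodes added to the domain are blank in M and can be chosen outside any given finite set.

*Proof.* For each node outside h(X) that is y or an ancestor of y, add to X a new blank node as its preimage. Give the new nodes the parent entries required by (F2). They have no colour and no children outside the new domain, and the nodes outside that domain are unaffected. ∎

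**Lemma C.6.** Given a folding h of M into N, a set P ⊆ X with |P| ≤ k, and a node z, there are M′ ⊇ M and a folding of M′ into N that agrees with h on P and has z in its domain.

*Proof.* Free nodes of N are taken with respect to h(P).

We first show how to *release* a free node y₀, that is, clear its subtree from the range. If y₀ ∉ h(X), its subtree already avoids h(X). Otherwise y₀ = h(x₀). By (F2), the nodes mapped into the subtree of y₀ are exactly the nodes of X in the subtree of x₀. Remove them from X. None of them is in P.

The only new instance of (F3) or (F4) concerns x₀. It holds because y₀ is spare, tp_M(x₀) ≤ tp_N(y₀) by Lemma C.4(a), and x₀ is a root exactly when y₀ is. So the restricted map is a folding.

Now suppose z ∉ X. Let z₀ be the highest node outside X among z and its ancestors. The subtree of z₀ avoids X.

*Case 1: z₀ has a parent x ∈ X.* By (F3) and Lemma C.2(b), h(x) has k + 1 spare children of some type ≥ tp_M(z₀). Choose a free one, y, and release it. This leaves x and its ancestors in the domain. Add the map of Lemma C.4(b) sending z₀ to y.

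*Case 2: z₀ is a root.* By (F4) and Lemma C.3, some y with tp_N(y) ≥ tp_M(z₀) lies in the subtree of a free node. Release that node. If y has a parent y₁, bring y₁ into the range by Lemma C.5, using blank nodes other than z₀, and record the preimage of y₁ as the parent of z₀. The subtree of y still avoids the range, and the type of z₀ is unchanged. Add the map of Lemma C.4(b) sending z₀ to y.

In both cases the combined map is injective and (F2) holds at z₀, so it is a folding. Its domain contains z₀ and all ancestors of z₀. Repeating the step moves z₀ down towards z, so the process ends with z in the domain. ∎

### C.4 Bounded Caches

**Proof of Theorem 5.2.** Extend foldings by the identity on finite sorts. Put (ℓ, v, M) ≼ (ℓ, v′, N) if some M⁺ ⊇ M has a folding h into N that is defined on the values of v and satisfies v′ = h∘v.

*The relation ≼ is a simulation.* Choices and copies are matched identically. So are equality branches, since h is injective.

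If Eve picks z on the left, apply Lemma C.6 with P the set of nodes held in registers, and pick the image of z on the right. If Adam picks y on the right, apply Lemma C.5 and pick the preimage of y on the left.

Suppose a call on h(x) returns y on the right. There are three cases.

- The service is a test. Return y on the left. By (F1), this is consistent with M⁺. Add the entry to M⁺.
- The service is a lookup recorded in N. By (F2), M⁺ records the result h⁻¹(y) for x. Return it.
- The service is a lookup not recorded in N. By (F2), x is a root of M⁺. Apply Lemma C.5 to y, return the preimage of y, and record it in M⁺ as the parent of x.

In each case the left answer is consistent with M⁺, hence with M, and the new left map is contained in the new M⁺. Conditions (F1) and (F2) hold by construction. Conditions (F3) and (F4) persist, because nodes outside the domain keep their types, while abundant and common types in N remain so.

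*Every call map can be shrunk.* Given (ℓ, v, M), build a set X in three steps.

1. Take the nodes in the registers. For each data sort s, add the set Y₀ that Lemma C.2(c) gives for all nodes of sort s and L = L_s.
2. Close under parents.
3. Close under the following operation: for a node x already taken and a sort r, add the set Y₀ that Lemma C.2(c) gives for the children of x of sort r and L = k + 1.

The result is closed under parents. With d data sorts,

|X| ≤ d · (k + ∑ C_s) · (1 + ∑ B_s)^d.

Let M₀ consist of the entries of M whose argument is in X. We claim that every x ∈ X has the same type in M₀ as in M. By induction, its children in X keep their types. They include the sets Y₀ from step 3. So x has the same abundant types and the same non-abundant children in both maps, which proves the claim. By step 1, every type common in M is then common in M₀.

The identity on X is a folding of M into M₀. Conditions (F1) and (F2) are clear. A child of x ∈ X outside X has a type abundant at x, by step 3, which gives (F3). Every node outside X has a common type, by step 1, which gives (F4).

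Thus (ℓ, v, M) ≼ (ℓ, v, M₀) and |M₀| ≤ |Σ|·|X|. Lemma 3.2 applies, with K equal to |Σ| times the bound on |X|. Each level in the definition of the T_s costs a constant number of exponentials, which gives the stated bound on K. ∎

**Proof of Theorem 5.3.** Compute a state bound by Theorem 4.2, build the one-sided game G of Lemma 3.1(a), and solve the finite game G[K]. ∎

### C.5 Complexity

**Proof of Theorem 5.4.** The algorithm above is elementary in the input, b and K, which gives membership.

For hardness, put N₀ = 2 and N_{i+1} = 2^{Nᵢ}. Given n ≥ 1 in unary and a tile set with a designated corner tile, deciding whether the Nₙ × Nₙ square can be tiled is TOWER-hard, by the usual encoding of Turing machines. The class TOWER is closed under complement. By Lemmas C.1 and 3.1(b), it suffices to express tileability by rules over a forest signature.

Take data sorts s₀, …, sₙ with lookups sᵢ → s_{i+1}. Put binary tests β₁, β₂ on each sᵢ with i < n, a further binary test *index* on s₀, and a test *tile* on sₙ.

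For i ≥ 1, call a node x of sort sᵢ *well formed* if it has a child of each index below N_{i−1}, and its children of equal index agree on β₁ and β₂. Such a node encodes two numbers c₁(x), c₂(x) < Nᵢ. Bit j of c_e(x) is the value of β_e on the children of index j. The index of x is c₁(x).

Assume inductively that the nodes of lower sorts are well formed. Assume also that procedures *first*, *last*, *eq* and *succ* hold exactly when indices at level i − 1 are zero, maximal, equal and consecutive. At level 0 these procedures are trivial. The following rules hold exactly when all nodes of sort sᵢ are well formed.

1. Every node of sort sᵢ has a child satisfying *first*.
2. Every node y of sort s_{i−1} satisfies *last* or has a sibling y′ with *succ*(y, y′).
3. Siblings of sort s_{i−1} satisfying *eq* agree on β₁ and β₂.

A procedure can now scan c_e(x) and c_e(y) in parallel. It picks children of x and y satisfying *first*, and repeatedly replaces them by siblings satisfying *succ*, until *last* holds. Running a finite automaton on the pairs of bits gives the four procedures at level i, for both c₁ and c₂. Each uses a constant number of copies of the previous procedures, so the total size is exponential in n.

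Read (c₁, c₂) as coordinates on sₙ, and add three kinds of rules.

4. Some node has coordinates (0, 0) and carries the corner tile.
5. In each direction, every node has maximal coordinate or has a neighbour.
6. Any two neighbours carry compatible tiles.

A model yields a tiling, by choosing one node for each pair of coordinates and the node of rule 4 for the corner. A tiling yields a model: build a finite well-formed tree for each cell, and take countably many disjoint copies. ∎

## Appendix D. Simple Signatures

**Proof of Theorem 6.1.** View a call map M as a relational structure, with an atom for each statement "f(x̄) = y is recorded".

*Reading the call map.* Let ψ be a first-order formula over this structure, with its free variables held in registers. We build a side program and a propositional modal formula ψ* that holds at its entry exactly when ψ holds in M. Side programs write only scratch registers and end in sinks.

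- For an equality, branch to a sink *yes* or a sink *no*, and put ψ* = [−]yes.
- For an atom f(x̄) = y, make the call, compare the result with y, and put ψ* = [−][−]yes. An unrecorded call has at least two possible results, so this is correct.
- For ¬χ, use the program for χ and put ψ* = ¬χ*.
- For ∃x.χ, pick x, continue with the program for χ, and put ψ* = ⟨−⟩χ*.
- For χ₁ ∧ χ₂, choose between the entries ℓ₁, ℓ₂ of their programs, and put ψ* = ⋀ᵢ [−](at_{ℓᵢ} → χᵢ*).

To *assert* ψ at a location ℓ of a main program, let ℓ choose between continuing and jumping to the entry ℓ′ of the side program. Let φ be the conjunction of the formulae at_ℓ → [−](at_ℓ′ → ψ*) over all assertions. Then E[φ U halt] holds exactly when the main program has a halting run on which all assertions are true. Calls made by side programs do not affect that run.

It remains to keep two counters in M. Each will be the size of a first-order definable set, so both outcomes of a zero test can be asserted. A signature that is not simple falls under one of two cases.

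*Case 1: Σ has two unary tests on one sort, or a test with at least two arguments.* We obtain two independent unary tests p and q. In the latter situation, they arise by fixing the other arguments to two different tuples of constants. Let 0 and 1 be two results of p.

Counter i ∈ {0, 1} is the number of values x such that p(x) = i is recorded and q(x) is unrecorded. To increment it, pick x, assert that neither call is recorded, call p(x), and continue only if the result is i. To decrement it, pick x, assert that x is counted, and call q(x).

*Case 2: Σ has a lookup.* Fix all but one of its arguments to constants, obtaining a unary f. Let deg(y) be the number of x for which f(x) = y is recorded. The counters are the numbers of values of degree 1 and of degree 3.

To *raise* a value from degree d to degree d′, pick y and assert deg(y) = d. Then call f on d′ − d picked values, continue only if every result is y, and assert deg(y) = d′. No other degree changes. The raises 0 → 1 and 1 → 2 increment and decrement the first counter. The raises 0 → 3 and 3 → 4 do the same for the second.

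In both cases the counters start at zero. Increments are always possible, and decrements are possible exactly on nonzero counters. So E[φ U halt] holds exactly when the simulated two-counter machine halts. By Lemma 3.1(b), the program is a state-bounded DCDS. ∎

**Proof of Theorem 6.2.** Compute a state bound by Theorem 4.2 and apply Lemma 3.1(a). It remains to solve arbitrary service games with k registers over a simple signature.

Each data value is either uncoloured or has one recorded test result, its colour. Call two positions equivalent if all of the following hold.

- They have the same location, the same equalities among registers, and the same values in registers of finite sorts.
- Corresponding data registers are both uncoloured or have the same colour.
- For each sort and colour, the numbers of values with that colour are equal, or both exceed k.

An uncoloured value outside the registers always exists. A value of a given colour exists outside the registers in one position exactly when it does in the other, since the registers hold at most k values. So picks can be matched in both directions.

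A call either returns the same recorded colour in both positions, or can assign any colour to a previously uncoloured register value in both. The latter increases the corresponding counts by one, which preserves equivalence. The other instructions are immediate.

The equivalence is therefore a bisimulation with finitely many classes and a computable quotient. Solving the quotient parity game decides the winner. ∎
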